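# Asymptotic sufficiency of sequential drift estimators for big data ergodic diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential kernel estimators turn an ergodic diffusion into a Gaussian regression without changing the Pinsker constant. We ask how much information this reduction loses when all decision problems are taken into account. We show that the estimators have a limit at zero bandwidth which is an exact white noise observation, and we study its Le Cam deficiency with respect to the trajectory. On Sobolev balls we find the limit of the deficiency in explicit form. It depends on the safety margin in the stopping rule through a Pinsker constant for half the sample size. For arbitrary bounded drift classes, fixed or star-shaped, we prove that the reduction can be made asymptotically sufficient if and only if the drift can be estimated consistently. The same condition is necessary and sufficient for local asymptotic equivalence with white noise. This removes the smoothness threshold 1/2 from the equivalence theory of scalar ergodic diffusions. For models with $q$ parameters, at most $s$ of them nonzero, the condition is $s\ln(eq/s)=o(T)$.

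**Keywords** Asymptotic sufficiency · Le Cam deficiency · Sequential estimation · Local time · Pinsker constant · Ergodic diffusion

**Mathematics Subject Classification** Primary 62B15; Secondary 62G20 · 62L12 · 62M05

## 1 Introduction

### 1.1 Problem

We observe the whole trajectory of the process

$$dy_t=\big(S_0(y_t)+f(y_t)\big)\,dt+b(y_t)\,dW_t,\qquad 0\le t\le T. \tag{1.1}$$

The initial value $y_0$ is fixed, and the functions $S_0$ and $b$ are known. The unknown function $f$ vanishes outside $I=[\mathbf x_0,\mathbf x_1]$. It belongs to a subset $\mathcal F=\mathcal F_T$ of a fixed ball $\mathbb B=\{f\in L_2(I):\|f\|\le r_*\}$. We denote this experiment by $\mathcal E_T$.

Galtchouk and Pergamenshchikov (2022) estimate the drift by first replacing the data with a discrete time version of the sequential estimators

$$\widehat S(z)=\frac1H\int_0^{\tau}\mathbf 1_{\{|y_t-z|\le h\}}\,dy_t,\qquad \tau=\inf\Big\{t:\int_0^t\mathbf 1_{\{|y_s-z|\le h\}}\,ds\ge H\Big\}. \tag{1.2}$$

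On disjoint windows these estimators form a Gaussian regression, up to a bias. The threshold $H$ is set below the predicted occupation time by a margin $\upsilon_T\to0$, so that the stopping times occur before $T$ with high probability. Their Remark 2.1 explains that the bandwidth $h$ should be as small as possible, and that their tools stop at $h=T^{-1/2}$.

We put $h=0$ and ask: *how much of the information in the trajectory do the sequential estimators lose?* The loss is measured by the deficiency

$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\ \sup_{f\in\mathcal F}\ \sup_A|\mathsf K\mathbf P_f(A)-\mathbf P'_f(A)|,$$

where $\mathsf K$ runs over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Given a prior and a gain function with values in $[0,1]$, let $V(\mathcal E)$ be the maximal expected gain. Then

$$V(\mathcal E)\ge V(\mathcal E')-\delta(\mathcal E,\mathcal E'). \tag{1.3}$$

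### 1.2 Motivations

Pinsker constants for drift estimation were obtained by Dalalyan (2005) and by Galtchouk and Pergamenshchikov (2011, 2022), among others. Each such result concerns one loss function. A Gaussian approximation valid for all bounded losses was established by Delattre and Hoffmann (2002) for a null recurrent diffusion. Dalalyan and Reiß (2006) treated the ergodic case, locally and globally, by a coupling based on local time. Their paper is the closest to ours. The global results of both papers need drift smoothness greater than $1/2$; see also Dalalyan and Reiß (2007, Sect. 4). In regression and density estimation this threshold cannot be removed (Brown and Zhang 1998). We show that for (1.1) it can, and we find the exact condition that replaces it.

The effect of the margin is related to the information contained in additional observations, studied by Le Cam (1974), Mammen (1986), Low and Zhou (2007) and Axelrod et al. (2022). Exact deficiencies are known for unrestricted Gaussian location models in finite dimension (Torgersen 1972; Axelrod et al. 2022). On smoothness classes the results known to us give orders of magnitude; see, for example, Ray and Schmidt-Hieber (2018). Theorem 4.4 gives the exact limit.

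### 1.3 Key ideas

In the coordinates (position, local time) the driving noise is a planar white noise. We take this representation from Aïdékon et al. (2020). The trajectory reveals the noise, shifted by $f$, below the graph of its local time. We show that it therefore lies, in the order of information, between two white noise experiments, whatever the regularity of $f$. Their sample sizes differ by about $\sqrt T$, and any consistent estimator fills this gap. The scheme parallels Le Cam's Poissonization argument.

For the converse we use the information density, as in channel coding (Verdú and Han 1994). Its Gaussian tails prevent a white noise experiment from imitating a longer one with any fixed positive probability. The diffusion can do so, because its local time sometimes exceeds its mean.

For the exact constant we stretch the observations with the weights of Pinsker (1980). The cost is the squared bias plus *twice* the variance, which explains the half sample size.

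### 1.4 Organization of the paper

Section 2 constructs the estimator with zero bandwidth, and Sect. 3 the corresponding Gaussian model. Section 4 states the main results. Sections 5, 6 and 7 contain the comparison inequalities, the general lower bounds and the sharp bounds. The theorems are proved in Sect. 8. Two technical results are placed in the Appendix.

## 2 Sequential estimation with zero bandwidth

The following condition is assumed throughout.

$\mathbf A_1$) *The function $b$ is continuous and $0<b_{\min}\le b\le b_{\max}$. The function $S_0$ is Borel and locally bounded, and $S_0(x)\operatorname{sign}x\le-\gamma<0$ for $|x|\ge\mathbf x_*$.*

We take $\mathbf x_*$ so large that $I\cup\{y_0\}\subset(-\mathbf x_*,\mathbf x_*)$. Equation (1.1) has a non-exploding weak solution on $[0,\infty)$, unique in law (Karatzas and Shreve 1991, Sect. 5.5). We denote its law by $\mathbf P_f$. The letters $c,C$ denote positive constants which do not depend on $T$, $f$ or $\mathcal F$, unless stated otherwise.

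Set

$$U_f(x)=\int_{-\infty}^x f\,b^{-2}\,dz,\qquad d(f,g)=\sup_x|U_f(x)-U_g(x)|.$$

The ball $\mathbb B$ is compact for $d$, and $d$-convergence in $\mathbb B$ is weak convergence. The invariant density $\mathbf q_f$ is proportional to $\mathbf q_0e^{2U_f}$. Hence $w_f=\mathbf q_f/b^2$ satisfies

$$|\ln(w_f/w_g)|\le4d(f,g)\ \text{ on }\mathbb R,\qquad 0<w_*\le w_f\le w^*\ \text{ on }I, \tag{2.1}$$

with constants $w_*,w^*$ common to all $f\in\mathbb B$.

Let $L_t(x)$ be the jointly continuous occupation density of $y$ for the clock $b^{-2}(y_s)\,ds$. The occupation formula (Revuz and Yor 1999, Exercise VI.1.15) gives, for Borel $\phi\ge0$,

$$\int_0^t\phi\big(y_s,L_s(y_s)\big)\,b^{-2}(y_s)\,ds=\int_{\mathbb R}\int_0^{L_t(x)}\phi(x,u)\,du\,dx. \tag{2.2}$$

**Proposition 2.1** *For every compact interval $J$ there are $c,C$ such that, for $f\in\mathbb B$, $T\ge1$ and $0<\varepsilon<1$,*

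$$\mathbf P_f\Big(\sup_{J}\Big|\frac{L_T}{Tw_f}-1\Big|>\varepsilon\Big)\le Ce^{-cT\varepsilon^2}.$$

The proof is in Appendix A.1. In particular, $L_t\to\infty$ a.s., uniformly on compact sets. For $\phi\in L_2(\mathbb R\times\mathbb R_+)$ put

$$\mathbb W(\phi)=\int_0^\infty\phi\big(y_s,L_s(y_s)\big)\,b^{-1}(y_s)\,dW_s.$$

By (2.2), the total quadratic variation of this integral is the nonrandom number $\iint\phi^2$. Thus $\mathbb W(\phi)$ is centered Gaussian with this variance. By linearity, $\mathbb W$ is a white noise.

For a continuous threshold $H:I\to(0,\infty)$ and $\phi\in L_2(I)$, extended by zero, define

$$Z_t^H(\phi)=\int_0^t\phi(y_s)\,\mathbf 1_{\{L_s(y_s)\le H(y_s)\}}\,\frac{dy_s-S_0(y_s)\,ds}{b^2(y_s)}.$$

Then

$$Z_\infty^H(\phi)=\int_I\phi fH\,dx+\mathbb W\big(\phi(x)\mathbf 1_{\{u\le H(x)\}}\big). \tag{2.3}$$

Moreover, $Z_T^H=Z_\infty^H$ a.s. on $\{L_T\ge H\}$. Here and below, inequalities between thresholds and local times are meant at every point of $I$.

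Formula (2.3) has no bias term, and it is the limit of (1.2). To see this, divide $I$ into intervals $I_j$ of length $2h$ with centers $z_j$. On $I_j$ let $\widehat f_h$ be the estimator (1.2) with $z=z_j$, threshold $2hb^2(z_j)H(z_j)$ and integrator $dy_t-S_0(y_t)\,dt$.

**Proposition 2.2** *For continuous $\phi$, $\int_I\phi\widehat f_h\,dx\to Z_\infty^H(\phi/H)$ in probability as $h\to0$.*

*Proof* Both sides are integrals with respect to $dy_t-S_0(y_t)\,dt$. The integrands are uniformly bounded, and they vanish after the finite time at which $\min_Ib^2L_t$ exceeds $\max_Ib^2H$. By continuity of $L_t$, they converge whenever $L_t(y_t)\ne H(y_t)$. By (2.2) this holds for almost every $t$ with $y_t\in I$. Dominated convergence for stochastic integrals completes the proof. □

## 3 Gaussian model

Let $\mathcal W(H)$ be the white noise experiment

$$dY(x)=H(x)f(x)\,dx+\sqrt{H(x)}\,dB(x),\qquad x\in I,$$

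where $B$ is a Brownian motion. We write $Y(\phi)=\int\phi\,dY$, and identify $Y$ with the sequence of its values on a fixed basis. By (2.3), $Z^H_\infty$ is an observation from $\mathcal W(H)$.

The ideal threshold $Tw_f$ is unknown and must be estimated. We measure the pilot sample in local time, so that it remains part of the Gaussian model. Fix a pilot level $0<a\le w_*/4$. A *plan* is a measurable map $Y_0\mapsto H$ with finitely many values, each a continuous function not less than $w_*T/2$. It defines the experiment

$$\mathcal G(H):\qquad Y_0\sim\mathcal W(aT),\qquad Y_1\mid Y_0\ \sim\ \mathcal W(H-aT).$$

If $H$ is nonrandom, then $Y_0+Y_1$ is sufficient, and $\mathcal G(H)$ is equivalent to $\mathcal W(H)$. The *sequential statistic* of the plan is

$$X_t=\big(Z_t^{aT},\,Z_t^H-Z_t^{aT}\big),\qquad\text{with $H$ evaluated at }Z_t^{aT}.$$

The parts of $\mathbb W$ below and above the level $aT$ are independent. Hence $X_\infty$ has exactly the law prescribed by $\mathcal G(H)$. In events we always evaluate $H$ at $Z_\infty^{aT}$. With this convention,

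$$X_T=X_\infty\quad\text{a.s. on }\{L_T\ge H\}. \tag{3.1}$$

We now choose the plan. The process $\widehat U(x)=Y_0(b^{-2}\mathbf 1_{[\mathbf x_0,x]})/(aT)$ equals $U_f$ plus a time changed Brownian motion with variance at most $C/T$. Fix a finite $T^{-1/2}$-net of $(\mathbb B,d)$, and let $\widetilde f$ minimize $\sup_I|\widehat U-U_g|$ over $g$ in this net. Then $d(\widetilde f,f)\le T^{-1/2}+2\sup_I|\widehat U-U_f|$, so that

$$\mathbf P_f\big(d(\widetilde f,f)>\varepsilon\big)\le Ce^{-cT\varepsilon^2}. \tag{3.2}$$

For $|\upsilon|\le1/2$ put

$$H_\upsilon=(1-\upsilon)\,T\,w_{\widetilde f}.$$

This plan does not use the class $\mathcal F$. By Proposition 2.1, (2.1) and (3.2),

$$\mathbf P_f(H_\varepsilon\le L_T\le H_{-\varepsilon})\ge1-Ce^{-cT\varepsilon^2},\qquad0<\varepsilon\le1/2. \tag{3.3}$$

We call a margin $\upsilon=\upsilon_T>0$ *admissible* if $\upsilon_T\to0$ and $T\upsilon_T^2\to\infty$. The plan $H_\upsilon$ is then completed by time $T$ with probability tending to one. Let $D_T(\upsilon)$ be the deficiency of the experiment generated by its statistic $X_T$ with respect to $\mathcal E_T$. The statistic is *asymptotically sufficient* if $D_T(\upsilon)\to0$. For admissible margins, (3.1) and (3.3) give

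$$D_T(\upsilon)=\delta\big(\mathcal G(H_\upsilon),\mathcal E_T\big)+o(1). \tag{3.4}$$

## 4 Main results

Let $\mathcal R_T=\inf_{\widehat f}\sup_{f\in\mathcal F_T}\mathbf E_f\|\widehat f-f\|^2$ be the minimax risk in $\mathcal E_T$. Let $R(t)$ be the minimax risk over the same class in $\mathcal W(t)$, where $t$ is a constant.

**Non asymptotic bound.** The first result holds for every class $\mathcal F\subset\mathbb B$.

**Theorem 4.1** *For $T\ge1$, $0<\varepsilon\le1/2$ and $|\upsilon|\le\varepsilon$,*

$$\Delta\big(\mathcal E_T,\mathcal G(H_\upsilon)\big)\le C\Big(e^{-cT\varepsilon^2}+\varepsilon\sqrt{TR(aT)}\Big).$$

*For every $g\in\mathbb B$, the same bound holds for $\Delta(\mathcal E_T,\mathcal W(Tw_g))$ on the set $\{f\in\mathcal F:d(f,g)\le\varepsilon/20\}$.*

***Remark 4.1*** On a Hölder or Sobolev ball of any smoothness $k>0$ one has $R(t)=O(t^{-2k/(2k+1)})$. Taking $\varepsilon$ to be a large multiple of $\sqrt{\ln T/T}$, we obtain the global equivalence

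$$\Delta\big(\mathcal E_T,\mathcal G(H_0)\big)=O\big(T^{-k/(2k+1)}\sqrt{\ln T}\big).$$

**Sufficiency property.** A class is *star-shaped* if $\lambda\mathcal F\subset\mathcal F$ for $0\le\lambda\le1$. We use the following condition.

$\mathbf A_2$) *Either $\mathcal F_T$ does not depend on $T$, or every $\mathcal F_T$ is star-shaped.*

Let $N(\rho,\mathcal F)\le\infty$ be the supremum of the cardinalities of $\rho$-separated subsets of $\mathcal F$ in $L_2(I)$.

**Theorem 4.2** *Assume $\mathbf A_2$) and fix $m>0$. The following assertions are equivalent as $T\to\infty$.*

1. *$D_T(\upsilon)\to0$ for some admissible margin.*
2. *$\Delta(\mathcal E_T,\mathcal W(Tw_g))\to0$ on $\{f\in\mathcal F_T:d(f,g)\le mT^{-1/2}\}$, uniformly in $g\in\mathcal F_T$.*
3. *$\mathcal R_T\to0$.*
4. *$\ln N(\rho,\mathcal F_T)=o(T)$ for every $\rho>0$.*

*In particular, for a fixed class they hold if and only if the class is totally bounded in $L_2(I)$.*

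**Theorem 4.3** *For star-shaped classes and any admissible margin, $D_T(\upsilon)\to0$ if and only if $T\upsilon_T^2\,\mathcal R_T\to0$.*

**Exact loss of information.** For an integer $k\ge1$ let $\|f\|_k^2=\sum_{j=0}^k\|f^{(j)}\|^2$ and

$$W^0_{k,r}=\{f\in H_0^k(I):\|f\|_k^2\le r\},\qquad 0<r\le r_*^2.$$

This is the closure of the class used by Galtchouk and Pergamenshchikov (2022). Put $\iota=2k/(2k+1)$ and

$$l_*(r)=\big((2k+1)r\big)^{1-\iota}\Big(\frac k{\pi(k+1)}\Big)^{\iota},\qquad \mathbf J_k(w)=\int_Iw^{1/(2k)}\,dx.$$

Here $l_*(r)$ is the classical Pinsker constant. Finally, set

$$\mathbf p(r,w)=l_*(r)\big(2\mathbf J_k(w)\big)^\iota,\qquad \mathbf p^*=\sup_{g\in W^0_{k,r}}\mathbf p\big(r-\|g\|_k^2,\,w_g\big).$$

**Theorem 4.4** *Let $\mathcal F=W^0_{k,r}$. If $\upsilon$ is admissible and $\upsilon_TT^{1/(4k+2)}\to\alpha\in[0,\infty]$, then*

$$\lim_{T\to\infty}D_T(\upsilon)=2\Phi\Big(\frac\alpha4\sqrt{\mathbf p^*}\Big)-1,$$

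*where $\Phi$ is the standard normal distribution function.*

***Remark 4.2*** The quantity $\mathbf p(r,w)T^{-\iota}$ is the Pinsker risk in $\mathcal W(Tw/2)$ for the loss $\int(\widehat f-f)^2w$. So the loss of information is governed by $\int(\mathbf q_f/b^2)^{1/(2k)}$, whereas the unweighted quadratic risk is governed by $\int b^2/\mathbf q_f$. A factor $1-\upsilon_T\to1$ in the sample size does not affect a Pinsker constant. Yet a logarithmic margin, of the kind suggested by Galtchouk and Pergamenshchikov (2022), gives $D_T(\upsilon)\to1$, the largest possible value.

**Big data analysis.** Let $(\psi_j)_{1\le j\le q}$ be any orthonormal system in $L_2(I)$. Let $\mathcal F_T$ consist of the functions $\sum_j\beta_j\psi_j$ with $\sum_j\beta_j^2\le r_*^2$ and at most $s$ nonzero coefficients. The system and the numbers $1\le s\le q<\infty$ may depend on $T$.

**Theorem 4.5** *For these classes the assertions of Theorem 4.2 hold if and only if $s\ln(eq/s)=o(T)$. An admissible margin gives an asymptotically sufficient statistic if and only if $\upsilon_T^2\,s\ln(eq/s)\to0$.*

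Without sparsity, that is for $s=q$, the two conditions are $q=o(T)$ and $q\upsilon_T^2\to0$.

## 5 Properties of the Gaussian model

**Proposition 5.1** *For any plans $H$ and $H'$, possibly with different pilot levels $a$ and $a'$,*

$$\begin{aligned}
\delta(\mathcal E_T,\mathcal G(H))&\le\sup_f\big(1-\mathbf P_f(H\le L_T)\big),\\
\delta(\mathcal G(H),\mathcal E_T)&\le\sup_f\big(1-\mathbf P_f(aT\le L_T\le H)\big),\\
\delta(\mathcal G(H),\mathcal G(H'))&\le\sup_f\big(1-\mathbf P_f(H'\le H)\big).
\end{aligned}$$

*Proof* The first inequality follows from (3.1). For a value $h$ of the plan $H$ put

$$\Lambda_t^h=\exp\Big(Z_t^h(f)-\frac12\int_If^2\,(L_t\wedge h)\,dx\Big).$$

Under $\mathbf P_0$ this is the exponential of a martingale with bounded quadratic variation, so it is a uniformly integrable martingale. On $\{H=h\}$ the likelihood ratio of $X_\infty$ is $\Lambda^h_\infty$. Since $\int f^2L_T<\infty$ under both $\mathbf P_f$ and $\mathbf P_0$, Girsanov's theorem applies on $[0,T]$. It shows that on $\{L_T\le h\}$ the likelihood ratio of the trajectory is $\Lambda_T^h$.

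Let $\mathsf K$ be the conditional law of $(y_t)_{t\le T}$ given $X_\infty$ under $\mathbf P_0$. Put $\Gamma_h=\{H=h,\ aT\le L_T\le h\}$. This event is determined by $(y_t)_{t\le T}$, because the pilot is complete when $L_T\ge aT$. Under the parameter $f$, the output of $\mathsf K$ falls in a set $A$ of trajectories with probability

$$\sum_h\mathbf E_0\,\Lambda_\infty^h\mathbf 1_{A\cap\{H=h\}}\ \ge\ \sum_h\mathbf E_0\,\Lambda_T^h\mathbf 1_{A\cap\Gamma_h}\ =\ \mathbf P_f\big(A,\ aT\le L_T\le H\big).$$

Applying this to $A$ and to its complement proves the second inequality.

For the third, use the conditional law under $\mathbf P_0$ of the statistic $X'_\infty$ of $H'$ given $X_\infty$. Let $h'\le h$ be values of the two plans. The four thresholds $aT,a'T,h',h$ are ordered, so by (2.3) the corresponding observations $Z_\infty$ have independent increments. Their joint likelihood ratio is therefore $\Lambda^h_\infty$. The event $\{X'_\infty\in A,\,H=h,\,H'=h'\}$ depends only on these observations. Summing over $h'\le h$, we see that the output falls in $A$ with probability at least $\mathbf P_f(X'_\infty\in A,\,H'\le H)$. □

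**Proposition 5.2** *If two plans have the same pilot and always satisfy $|H-H'|\le\varepsilon T$, then*

$$\Delta\big(\mathcal G(H),\mathcal G(H')\big)\le C\varepsilon\sqrt{TR(aT)}.$$

*Proof* Put $K=H-aT$ and $K'=H'-aT$. Both are at least $aT$. Let $\widehat f$ be an estimator based on $Y_0$. Keep $Y_0$, and replace $Y_1$ by

$$Y_1'(\phi)=Y_1\big(\phi\sqrt{K'/K}\big)+\int_I\phi\sqrt{K'}\big(\sqrt{K'}-\sqrt K\big)\widehat f\,dx.$$

Given $Y_0$, this observation has the covariance of $\mathcal W(K')$. Its standardized mean differs from the required one by $(\sqrt{K'}-\sqrt K)(\widehat f-f)$. The total variation distance between two standard Gaussian shifts is at most half the distance between their means. The error is therefore at most $C\varepsilon\sqrt T\,\mathbf E_f\|\widehat f-f\|$. Optimize over $\widehat f$, and then exchange the plans. □

We record three consequences. First, estimators can be projected on $\mathbb B$, which makes the loss bounded. The nonrandom plans $w_*T/2$ and $2w^*T$, with Propositions 2.1 and 5.1, then give

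$$R(2w^*T)-Ce^{-cT}\le\mathcal R_T\le R(aT)+Ce^{-cT}. \tag{5.1}$$

Second, for a star-shaped class, restriction to $\sqrt{t/t'}\,\mathcal F$ and rescaling give

$$R(t')\le R(t)\le(t'/t)\,R(t'),\qquad t\le t'. \tag{5.2}$$

Third, let $\upsilon$ be admissible, fix $0<\eta<1/2$, and put

$$t_0=\big(1-(1-\eta)\upsilon\big)T,\qquad t_1=(1-\eta\upsilon)T.$$

Suppose that $d(f,g)=o(\upsilon)$ uniformly on a subclass, for some $g=g_T\in\mathbb B$. On this subclass $H_\upsilon\le t_0w_g$ and $t_1w_g\le L_T$ with probability tending to one. Pass from $\mathcal W(t_0w_g)$ to $\mathcal G(H_\upsilon)$, then to $\mathcal E_T$, and then to $\mathcal W(t_1w_g)$. Proposition 5.1 and (3.4) show that, on the subclass,

$$\delta\big(\mathcal W(t_0w_g),\mathcal W(t_1w_g)\big)\le D_T(\upsilon)+o(1). \tag{5.3}$$

## 6 Lower bounds

In this section $T\to\infty$ along a sequence. We call finite sets $\mathcal H_T\subset\mathcal F_T$ *hard at scale* $\rho=\rho_T$ if $T\rho^2\to\infty$ and, for a constant $\mathbf m$,

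- distances in $L_2(I)$ between distinct points of $\mathcal H_T$ lie in $[\rho,\mathbf m\rho]$;
- $\ln|\mathcal H_T|\ge3w^*\mathbf m^2T\rho^2$;
- the $d$-diameter of $\mathcal H_T$ is $o(T^{-1/2})$.

In any experiment $\mathcal W(H)$ with $H\le2w^*T$, the Kullback divergences on $\mathcal H_T$ are at most $w^*\mathbf m^2T\rho^2$. By Fano's inequality, for large $T$ every estimator satisfies

$$\frac1{|\mathcal H_T|}\sum_{f\in\mathcal H_T}\mathbf E_f\|\widehat f-f\|^2\ge\frac{\rho^2}8. \tag{6.1}$$

**Proposition 6.1** *A fixed class which is not totally bounded contains hard sets at a constant scale. Suppose instead that star-shaped classes contain at least $e^{c_0T\rho^2}$ points with mutual distances in $[\rho,\mathbf m\rho]$, where $c_0>0$ is fixed and $T\rho^2\to\infty$. Then they contain hard sets at scale $\lambda\rho$ for a constant $\lambda>0$.*

*Proof* In the first case, take an infinite separated sequence, extract a $d$-convergent subsequence, and use sufficiently many of its remote terms.

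In the second case we use the theorem of Birman and Solomjak (1967): the unit ball of $H^1(I)$ has $\eta$-entropy at most $C/\eta$ in the uniform norm. Apply it to the functions $U_f-U_g$, where $g$ is one of the given points. The points split into at most $\exp(C\mathbf m\rho/\eta)$ groups of $d$-diameter at most $\eta$. For $\eta=T^{-1/2}(T\rho^2)^{-1/4}$ the exponent is $o(T\rho^2)$. Hence one group has at least $e^{c_0T\rho^2/2}$ points. Multiply this group by $\lambda\le1$ such that $3w^*\mathbf m^2\lambda^2\le c_0/2$. □

By a *finite problem* we mean any prior on $\mathcal H_T$, together with finitely many decisions and a gain in $[0,1]$. Choose $g_T\in\mathcal H_T$, and write $w=w_{g_T}$ and $V(t)=V(\mathcal W(tw))$.

**Proposition 6.2** *Let $\mathcal H_T$ be hard at scale $\rho$, let $T/2\le t_0\le T$, and fix $\kappa>0$ and $0<p\le1$. Then the inequality*

$$V(t_0)\ge p\,V\big(t_0+\kappa\sqrt T/\rho\big)-o(1) \tag{6.2}$$

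*cannot hold uniformly over finite problems.*

*Proof* Suppose that it does. The experiment $\mathcal W((t+u)w)$ is equivalent to the product of $\mathcal W(tw)$ and $\mathcal W(uw)$. Conditioning on the second factor only changes the prior. Hence (6.2) also holds with any $t\ge t_0$ in place of $t_0$, and with the same remainder. For a fixed integer $j$ we obtain

$$V(t_0)\ge p^jV(t_1)-o(1),\qquad t_1=t_0+j\kappa\sqrt T/\rho. \tag{6.3}$$

Note that $t_1\le2T$ for large $T$.

Let $\pi$ be the uniform prior and $\theta_f=\sqrt w\,f$. By sufficiency, we may represent $\mathcal W(tw)$ as the observation of $t\theta_f+B_t$, where $B$ is a standard Brownian motion in the span of the vectors $\theta_f$. The logarithm of the posterior density with respect to $\pi$, evaluated at the true point, is

$$i_t(f)=-\ln\sum_{f'}\pi(f')\exp\Big(\langle\theta_{f'}-\theta_f,B_t\rangle-\frac t2\|\theta_{f'}-\theta_f\|^2\Big).$$

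Put $\bar i_t(f)=\mathbf E_f\,i_t(f)$ and $\sigma=\rho\sqrt T$. As a function of $B_t$, $i_t(f)$ is Lipschitz with constant $\sqrt{w^*}\,\mathbf m\rho$. Gaussian concentration gives

$$\mathbf P_f\big(|i_t(f)-\bar i_t(f)|\ge z\sigma\big)\le2e^{-c_1z^2},\qquad t\le2T, \tag{6.4}$$

with $c_1=1/(4w^*\mathbf m^2)$. Let $\bar\theta_t$ be the posterior mean. Itô's formula gives the following form of the identity of Duncan (1970):

$$\bar i_{t_1}(f)-\bar i_{t_0}(f)=\frac12\int_{t_0}^{t_1}\mathbf E_f\|\theta_f-\bar\theta_t\|^2\,dt.$$

This difference lies between $0$ and $w^*\mathbf m^2j\kappa\sigma/2$. By (6.1), its $\pi$-average is at least $w_*j\kappa\sigma/16$. Put $z=w_*j\kappa/96$. The set $A$ on which the difference is at least $3z\sigma$ therefore satisfies $\pi(A)\ge c_2=w_*/(16w^*\mathbf m^2)$.

Consider the following problem. A decision is a probability density $\widehat p$ with respect to $\pi$. The gain is one if

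$$f\in A\quad\text{and}\quad\ln\widehat p(f)\ge\bar i_{t_0}(f)+2z\sigma,$$

and zero otherwise. There are finitely many gain vectors, so this is a finite problem. Choosing the posterior density and using (6.4), we get

$$V(t_1)\ge c_2\big(1-2e^{-c_1z^2}\big).$$

At $t_0$, every rule satisfies $\sum_f\pi(f)\,\mathbf E_f\,\widehat p(f)e^{-i_{t_0}(f)}=1$. Markov's inequality and (6.4) yield

$$V(t_0)\le e^{-z\sigma}+2e^{-c_1z^2}.$$

Letting $T\to\infty$ in (6.3), we find $2e^{-c_1z^2}\ge c_2p^j(1-2e^{-c_1z^2})$. Since $z$ is proportional to $j$, this fails for large $j$. □

**Proposition 6.3** *Suppose that the $d$-diameter of $\mathcal H_T$ is $o(T^{-1/2})$. Then, along a subsequence and for some $p>0$,*

$$V(\mathcal E_T)\ge p\,V(T+\sqrt T)-o(1)$$

*uniformly over finite problems.*

*Proof* Pass to a subsequence on which $d(g_T,g)\to0$ for some $g\in\mathbb B$. Put $H=(T+\sqrt T)w$, regarded as a function on $\mathbb R$, and $\Gamma=\{L_T\ge H\text{ on }I\}$. On $\Gamma$ the observation $Z=Z^H_\infty$ is available at time $T$. We modify it slightly to make it asymptotically independent of the local time.

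*Step 1: resampling.* Divide $I$ into $n=n_T$ equal intervals $I_j$. Let $\Pi$ be the orthogonal projection in $L_2(I,H\,dx)$ on the span of the functions $\mathbf 1_{I_j}/\mathbf q_{g_T}$. Simulate an independent observation $Z'$ from $\mathcal W(H)$ with parameter $g_T$, and put

$$\widetilde Z(\phi)=Z(\phi-\Pi\phi)+Z'(\Pi\phi).$$

This is an observation from $\mathcal W(H)$ with parameter $f-\Pi(f-g_T)$. Since $H/\mathbf q_{g_T}=(T+\sqrt T)b^{-2}$,

$$\int_I\big(\Pi(f-g_T)\big)^2H\,dx=\sum_j\frac{\big((T+\sqrt T)\int_{I_j}(f-g_T)b^{-2}dx\big)^2}{\int_{I_j}H\mathbf q_{g_T}^{-2}\,dx}\le Cn^2\,T\,d^2(f,g_T).$$

Let $n\to\infty$ so slowly that this tends to zero uniformly on $\mathcal H_T$. The laws of $\widetilde Z$ and $Z$ then differ by $o(1)$ in total variation.

*Step 2: the local time.* Take any sequence $f=f_T\in\mathcal H_T$, and put $G_T=\sqrt T\,(L_T/(Tw_f)-1)$. By Lemma A.1, $G_T$ is tight in $C(I)$, and

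$$G_T(x)=-T^{-1/2}\int_0^T\chi_x(y_t)\,b^{-1}(y_t)\,dW_t+o_P(1).$$

Here $\chi_x=\chi_x^g$ is the bounded function defined in (A.1). We have replaced $\chi^f_x$ by $\chi^g_x$, which is allowed because their ratio tends to one uniformly, by (2.1).

By the occupation formula, the mean square difference between the last integral and $\mathbb W(\chi_x\mathbf 1_{\{u\le H\}})$ is $\mathbf E_f\int_{\mathbb R}\chi_x^2|L_T-H|$. By Lemma A.1 this is $o(T)$. Next, put

$$\widetilde\chi_x=\Pi(\chi_x\mathbf 1_I)+\chi_x\mathbf 1_{\mathbb R\setminus I}.$$

Since $n\to\infty$ and $\mathbf q_{g_T}\to\mathbf q_g$ uniformly, $\int(\widetilde\chi_x-\chi_x)^2H=o(T)$. Consequently,

$$G_T(x)=-T^{-1/2}\,\mathbb W\big(\widetilde\chi_x\mathbf 1_{\{u\le H\}}\big)+o_P(1). \tag{6.5}$$

By orthogonality, the Gaussian variables on the right are jointly independent of $\widetilde Z$.

Thus $G_T$ converges in law in $C(I)$ to a centered Gaussian process $G$ with covariance $\int_{\mathbb R}\chi_x\chi_{x'}w_g$. Outside $I$ the function $\chi_x$ is nonzero and does not depend on $x\in I$. Hence $G$ is distributed as a continuous process plus an independent nondegenerate Gaussian constant. For $\omega(v)=\min(1,(\min_Iv-2)_+)$ it follows that $p=\mathbf E\,\omega(G)>0$. This number depends only on $g$.

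*Step 3: the gain.* Let $\varphi_T$ be any measurable functions with values in $[0,1]$. By tightness, $G_T$ is uniformly approximated in probability by its linear interpolation on a fixed fine grid. Apply (6.5) at the grid points. Since $\omega$ is bounded and Lipschitz, we obtain

$$\mathbf E_f\,\varphi_T(\widetilde Z)\,\omega(G_T)=p\,\mathbf E_f\,\varphi_T(\widetilde Z)+o(1).$$

Since $w/w_f=1+o(T^{-1/2})$, we have $\mathbf 1_\Gamma\ge\omega(G_T)$ for large $T$. Together with Step 1 this gives

$$\mathbf E_f\,\varphi_T(\widetilde Z)\mathbf 1_\Gamma\ge p\,\mathbf E_f\,\varphi_T(Z)-o(1).$$

The remainder is uniform, because the sequences $f_T$ and $\varphi_T$ were arbitrary. In $\mathcal E_T$, compute $\widetilde Z$ with $Z_T^H$ in place of $Z$, and apply the Bayes rule of $\mathcal W(H)$. Take $\varphi_T$ to be the gain of this rule at $f$, and average over the prior. □

## 7 Sharp bounds

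Let $w$ be continuous and positive on $I$. There is an orthonormal basis $(e_j)$ of $L_2(I,w\,dx)$ which is also an orthogonal basis of $H_0^k(I)$ for the norm $\|\cdot\|_k$. The eigenvalues $\nu_j(w)=\|e_j\|_k^2$, arranged in increasing order, satisfy the Weyl formula (Birman and Solomjak 1980)

$$\nu_j(w)\sim\big(\pi j/\mathbf J_k(w)\big)^{2k},\qquad j\to\infty.$$

By the min-max principle, each $\nu_j(w)$ is nonincreasing in $w$. For $r'>0$ define $n>0$ and the Pinsker weights by

$$n^{2k+1}=\frac{(k+1)(2k+1)}{2k}\Big(\frac{\mathbf J_k(w)}\pi\Big)^{2k}r'T,\qquad\lambda_j=\big(1-(j/n)^k\big)_+.$$

Writing $\mathbf p=\mathbf p(r',w)$, we have

$$2\sum_j\lambda_j\sim\frac{2kn}{k+1}=\mathbf p\,T^{1/(2k+1)}. \tag{7.1}$$

**Proposition 7.1** *Let $\varepsilon T^{1/(4k+2)}\to\alpha'\in(0,\infty)$. On the class $g+W^0_{k,r'}$,*

$$\delta\big(\mathcal W(K),\mathcal W((1+\varepsilon)^2K)\big)\le2\Phi\big(\alpha'\sqrt{\mathbf p}/2\big)-1+o(1),$$

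*uniformly in $g$ and in continuous $K$ with $0<K\le Tw$.*

*Proof* By translation we may take $g=0$. In the basis associated with the weight $K/T$, we observe independent variables $Y_j\sim\mathcal N(\mu_j,1)$ and must produce $\mathcal N((1+\varepsilon)\mu_j,1)$. Since $K/T\le w$, we have $\sum_j\nu_j(w)\mu_j^2\le r'T$.

Put $\lambda'_j=1$ for $j\le\sqrt n$, and $\lambda'_j=\lambda_j$ otherwise. Our output is $(1+\varepsilon\lambda'_j)Y_j$. Set

$$x_j=\varepsilon\lambda'_j,\qquad m_j=-\varepsilon(1-\lambda'_j)\mu_j,\qquad s^2=\sum_j\big(m_j^2+2x_j^2\big).$$

For $j>\sqrt n$ we have $(1-\lambda'_j)^2\le(1+o(1))(\mathbf J_k(w)/(\pi n))^{2k}\nu_j(w)$. Hence, uniformly over the class,

$$s^2\le(1+o(1))\,\varepsilon^2\,\frac{2kn+4k^2n}{(k+1)(2k+1)}=\alpha'^2\mathbf p+o(1).$$

After subtraction of the target mean, the target coordinates $\xi_j$ are standard normal, and the output coordinates are $\mathcal N(m_j,(1+x_j)^2)$. Since $\max_jx_j\to0$ and $s$ is bounded, the log-likelihood ratio of the output to the target is, under the target law,

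$$\ell=\sum_j\big(x_j(\xi_j^2-1)+m_j\xi_j\big)-\frac{s^2}2+o_P(1).$$

The characteristic function of the sum equals

$$\prod_je^{-iux_j}(1-2iux_j)^{-1/2}\exp\Big(-\frac{u^2m_j^2}{2(1-2iux_j)}\Big)=e^{-u^2s^2/2}+o(1).$$

The total variation distance is therefore $\mathbf E(1-e^\ell)_+=2\Phi(s/2)-1+o(1)$. □

**Proposition 7.2** *Let $g\in H_0^k(I)$ with $\|g\|_k^2+r'<r$. Let $t_0<t_1$ satisfy $t_0/T\to1$ and*

$$T^{1/(4k+2)}\,(t_1-t_0)/T\to\alpha'\in(0,\infty).$$

*Then, on the class $\mathcal F'=\{f\in W^0_{k,r}:\|f-g\|\le n^{-3/4}\}$,*

$$\liminf_{T\to\infty}\ \delta\big(\mathcal W(t_0w),\mathcal W(t_1w)\big)\ge2\Phi\big(\alpha'\sqrt{\mathbf p}/4\big)-1.$$

*Proof* Use the prior

$$f=g+T^{-1/2}\sum_{j<n}\mu_je_j,\qquad \mu_j\sim\mathcal N(0,v_j)\text{ independent},\qquad v_j=\frac{2\lambda_j}{1-\lambda_j}.$$

The definition of $n$ gives $\sum_j\nu_jv_j\sim r'T$ and $\max_j\nu_jv_j=O(T/n)$. Thus, in probability, $\|f-g\|_k^2\to r'$ and $\langle f-g,g\rangle_k\to0$. Also,

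$$\mathbf E\|f-g\|^2=O\Big(T^{-1}\sum_jv_j\Big)=O(n^{-2}\ln n).$$

So the prior mass of $\mathcal F'$ tends to one, and conditioning on $\mathcal F'$ changes all Bayes values by $o(1)$.

In $\mathcal W(tw)$ the posterior variance of $\mu_j$ is $\tau_j(t)=(v_j^{-1}+t/T)^{-1}$. Put $\tau_j=\tau_j(T)$, and note that $\tau_j/(2-\tau_j)=\lambda_j$. For a decision $\widehat\mu$ define

$$Q(\widehat\mu)=\sum_{j<n}\frac1{2-\tau_j}\Big(\frac{(\widehat\mu_j-\mu_j)^2}{\tau_j}-(1-\tau_j)\frac{\mu_j^2}{v_j}\Big).$$

Let $\bar\mu$ be the posterior mean at $t\in\{t_0,t_1\}$. The summands of $Q(\bar\mu)$ are independent and have uniformly bounded third moments. The squared correlation of $\bar\mu_j-\mu_j$ and $\mu_j$ is $1-\tau_j+o(1)$. Hence the $j$th summand has variance

$$\frac{2\big(1-(1-\tau_j)^2\big)}{(2-\tau_j)^2}+o(1)=2\lambda_j+o(1),$$

uniformly in $j$. By Lyapunov's theorem, $Q(\bar\mu)$ is asymptotically normal with variance $2\sum_j\lambda_j$. Its mean at $t_0$ exceeds its mean at $t_1$ by

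$$\sum_{j<n}\frac{\tau_j(t_0)-\tau_j(t_1)}{\tau_j(2-\tau_j)}\sim\frac{t_1-t_0}T\sum_j\lambda_j.$$

By (7.1), the ratio of this difference to the standard deviation tends to $s=\alpha'\sqrt{\mathbf p}/2$.

Let $z$ be the midpoint of the two means, and take the gain $\mathbf 1_{\{Q(\widehat\mu)\le z\}}$. The posterior mean gains $\Phi(s/2)+o(1)$ at $t_1$, and $\Phi(-s/2)+o(1)$ at $t_0$.

It remains to show that no rule does asymptotically better at $t_0$. Write $\widehat\mu=\bar\mu+u$, $c_j=1/(\tau_j(2-\tau_j))$ and $A^2=\sum_jc_ju_j^2$. Then

$$Q(\widehat\mu)-Q(\bar\mu)=A^2-2\sum_jc_ju_j(\mu_j-\bar\mu_j).$$

Given the data and any randomization, the last sum is centered normal with variance at most $2A^2$. The difference is therefore at least $-2\xi^2$ for a standard normal variable $\xi$. This is negligible compared with the standard deviation of $Q(\bar\mu)$, which is of order $\sqrt n$. Thus the Bayes value at $t_0$ is at most $\Phi(-s/2)+o(1)$, and (1.3) completes the proof. □

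## 8 Proofs

### 8.1 Proof of Theorem 4.1

By (3.3) and Proposition 5.1, both $\delta(\mathcal E_T,\mathcal G(H_\varepsilon))$ and $\delta(\mathcal G(H_{-\varepsilon}),\mathcal E_T)$ are at most $Ce^{-cT\varepsilon^2}$. By Proposition 5.2, both experiments $\mathcal G(H_{\pm\varepsilon})$ are within $C\varepsilon\sqrt{TR(aT)}$ of $\mathcal G(H_\upsilon)$. The triangle inequality gives the first claim.

If $d(f,g)\le\varepsilon/20$ and $|L_T/(Tw_f)-1|\le\varepsilon/2$ on $I$, then (2.1) gives $(1-\varepsilon)Tw_g\le L_T\le(1+\varepsilon)Tw_g$. The same argument with these nonrandom plans gives the second claim. □

### 8.2 Proof of Theorem 4.2

Assume assertion 4. Lemma A.2, applied with a small constant $\rho_0$, shows that $R(aT)\to0$. Assertion 3 follows from (5.1). Choose an admissible margin such that $T\upsilon_T^2R(aT)\to0$. Theorem 4.1 with $\varepsilon=\upsilon_T$, together with (3.4), gives assertions 1 and 2.

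Now suppose that assertion 4 fails. By $\mathbf A_2$) and Proposition 6.1, along a sequence there are hard sets at a constant scale $\rho$. Inequalities (6.1) and (5.1) exclude assertion 3.

If assertion 2 held, (1.3) and Proposition 6.3 would give $V(T)\ge pV(T+\sqrt T)-o(1)$. This contradicts Proposition 6.2 with $\kappa=\rho$.

If assertion 1 held, (5.3) with $\eta=1/3$ would give

$$V(t_0)\ge V(t_0+\upsilon T/3)-o(1) \tag{8.1}$$

uniformly over finite problems. The function $V$ is nondecreasing, and $\upsilon T/3\ge\sqrt T/\rho$ for large $T$. This again contradicts Proposition 6.2. □

### 8.3 Proof of Theorem 4.3

By (5.1) and (5.2), the stated condition is equivalent to $T\upsilon^2R(aT)\to0$. It is sufficient by Theorem 4.1 and (3.4).

Suppose that it fails. Along a sequence, Lemma A.2 applies with $t=aT$ and $\rho_0=c_0/(\upsilon\sqrt T)$ for some $c_0>0$. Here $T\rho_0^2\to\infty$, because $\upsilon\to0$. Proposition 6.1 gives hard sets at a scale $\rho\ge c_1/(\upsilon\sqrt T)$ with $c_1>0$. Thus $\upsilon T/3\ge(c_1/3)\sqrt T/\rho$. If $D_T(\upsilon)\to0$, then (8.1) holds on these sets, contrary to Proposition 6.2. □

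### 8.4 Proof of Theorem 4.4

By the third inequality of Proposition 5.1, $\delta(\mathcal G(H_\upsilon),\mathcal E_T)$ is nondecreasing in $\upsilon$. It is therefore enough to consider $0<\alpha<\infty$.

*Lower bound.* Fix $g$ and $r'>0$ with $\|g\|_k^2+r'<r$, and take $w=w_g$ in Sect. 7. Since $\upsilon$ is of order $n^{-1/2}$, we have $d(f,g)=o(\upsilon)$ on $\mathcal F'$. By (5.3) and Proposition 7.2,

$$\liminf_{T\to\infty} D_T(\upsilon)\ge2\Phi\Big(\frac{(1-2\eta)\alpha}4\sqrt{\mathbf p(r',w_g)}\Big)-1.$$

Let $\eta\to0$ and $r'\uparrow r-\|g\|_k^2$, and take the supremum over $g$.

*Upper bound.* Fix $0<\eta<1/4$. The class $\mathcal F$ is $d$-compact, and $d$-convergence in $\mathcal F$ implies weak convergence in $H_0^k(I)$. Moreover,

$$\|f-g\|_k^2\le r-2\langle f,g\rangle_k+\|g\|_k^2.$$

We can therefore cover $\mathcal F$ by finitely many $d$-balls, with centers $g_i\in\mathcal F$ and radii $\kappa_i$, such that $e^{8\kappa_i}\le1+\eta$ and

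$$f\in\mathcal F,\quad d(f,g_i)\le3\kappa_i\quad\Longrightarrow\quad\|f-g_i\|_k^2\le r_i:=r-\|g_i\|_k^2+\eta.$$

Take the pilot level $a'=\eta w_*/4$, and let $\widetilde f'$ be the corresponding estimator. Define

$$H'=\big(1-(1+\eta)\upsilon\big)Tw_{\widetilde f'},\qquad K=H'-a'T,\qquad H''=a'T+(1+\varepsilon)^2K,$$

where $\varepsilon=(1+4\eta)\upsilon/2$. For large $T$ we have $K\ge(1-\eta)Tw_{\widetilde f'}$. Since $(1+4\eta)(1-\eta)\ge1+2\eta$, it follows that $H''\ge(1+\eta\upsilon)Tw_{\widetilde f'}$.

By (3.2) and (3.3), the inequalities $H'\le H_\upsilon$ and $a'T\le L_T\le H''$ hold with probability tending to one, uniformly in $f$. Proposition 5.1 and (3.4) give

$$D_T(\upsilon)\le\delta\big(\mathcal G(H'),\mathcal G(H'')\big)+o(1).$$

Given the pilot, choose the first $i$ with $d(\widetilde f',g_i)\le2\kappa_i$. With probability tending to one uniformly in $f$, such an $i$ exists and $d(f,g_i)\le3\kappa_i$. In that case $f\in g_i+W^0_{k,r_i}$ and $K\le T(1+\eta)w_{g_i}$. Keep the pilot, and apply the kernel of Proposition 7.1 to the second observation. We obtain

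$$\limsup_{T\to\infty}D_T(\upsilon)\le2\Phi\Big(\frac{(1+4\eta)\alpha}4\,\max_i\sqrt{\mathbf p\big(r_i,(1+\eta)w_{g_i}\big)}\Big)-1.$$

The function $l_*$ is uniformly continuous on bounded sets, and $\mathbf J_k(w_g)$ is bounded on $\mathbb B$. Letting $\eta\to0$ completes the proof. □

### 8.5 Proof of Theorem 4.5

The classes are star-shaped. By orthonormality, $\mathcal W(t)$ is the sparse Gaussian sequence model, in which

$$R(t)\asymp\min\big(1,\ s\ln(eq/s)/t\big),$$

with constants depending only on $r_*$. This is the classical rate; see Birgé and Massart (2001). It is attained by the better of the zero estimator and least squares over $s$-sparse vectors. The lower bound is Fano's inequality on a Varshamov–Gilbert set scaled to lie in the ball. Now apply (5.1) and Theorems 4.2 and 4.3, recalling that $T\upsilon_T^2\to\infty$. □

## Conclusion

At zero bandwidth the sequential method gives an exact white noise model for every square integrable drift. For bounded fixed or star-shaped classes, a suitable margin makes this reduction asymptotically lossless precisely when consistent estimation is possible. On Sobolev balls the critical margin is $T^{-1/(4k+2)}$, and Theorem 4.4 gives the loss throughout the critical range. All results concern a continuous record with known diffusion coefficient. The further loss caused by discrete sampling is not studied here.

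## A Appendix

### A.1 Properties of the local time

We use the martingale representation of the empirical density (see Kutoyants 2004), and check that it needs no regularity of $f$. Let $F_f$ be the distribution function of $\mathbf q_f$, and put

$$\chi_x^f(y)=\frac{2\big(\mathbf 1_{\{y>x\}}-F_f(y)\big)}{\mathbf q_f(y)},\qquad M_t(x)=\int_0^t\chi_x^f(y_s)\,b^{-1}(y_s)\,dW_s. \tag{A.1}$$

By $\mathbf A_1$), $\mathbf q_f(z)\le C\mathbf q_f(y)e^{-c(z-y)}$ for $z\ge y\ge\mathbf x_*$, and similarly on the left. Hence $\chi_x^f$ is bounded, uniformly in $f\in\mathbb B$ and in $x$ from a compact interval $J$.

Let $\Psi_x$ be a primitive of $\chi_x^f/b^2$. The function $b^2\mathbf q_f$ is absolutely continuous, with derivative $2(S_0+f)\mathbf q_f$. The Itô–Tanaka formula therefore gives

$$\frac{L_t(x)}{w_f(x)}-t=\Psi_x(y_t)-\Psi_x(y_0)-M_t(x). \tag{A.2}$$

The functions $\Psi_x$ are uniformly Lipschitz. For $A\ge\mathbf x_*$ the drift points inward outside $[-A,A]$. Considering the last exit from this interval, we get

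$$\sup_{t\le T}|y_t|\le A+2\sup_{t\le T}\Big|\int_0^tb(y_s)\mathbf 1_{\{|y_s|>A\}}\,dW_s\Big|. \tag{A.3}$$

*Proof of Proposition 2.1* Let $\sigma=T\wedge\inf\{t:\max_JL_t/w_f\ge2T\}$. For $x<x'$ in $J$ we have $\chi^f_x-\chi^f_{x'}=2\cdot\mathbf 1_{(x,x']}/\mathbf q_f$. Hence

$$\langle M(x)\rangle_\sigma\le CT,\qquad\langle M(x)-M(x')\rangle_\sigma\le CT|x-x'|.$$

By the exponential martingale inequality, $T^{-1/2}M_\sigma$ is a sub-Gaussian process for the metric $C|x-x'|^{1/2}$. Dudley's chaining bound gives

$$\mathbf P_f\Big(\sup_J|M_\sigma|>\varepsilon T/2\Big)\le Ce^{-cT\varepsilon^2}.$$

By (A.3) with $A=\mathbf x_*$, the same bound holds for $\sup_{x\in J}|\Psi_x(y_\sigma)-\Psi_x(y_0)|$. Outside these two events, (A.2) gives $\sup_J|L_\sigma/w_f-\sigma|\le\varepsilon T$. Then $\max_JL_\sigma/w_f<2T$, so $\sigma=T$, and the claim follows. □

**Lemma A.1** *Let $T\to\infty$ along a sequence, and let $f=f_T\in\mathbb B$. Then*

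$$\mathbf E_f\int_{\mathbb R}|L_T/T-w_f|\,dx\to0.$$

*Moreover, $G_T=\sqrt T\,(L_T/(Tw_f)-1)$ is tight in $C(I)$, and $\sup_I|G_T+T^{-1/2}M_T|\to0$ in probability.*

*Proof* Both $b^2L_T/T$ and $\mathbf q_f$ are probability densities. Their $L_1$ distance is thus $2\int\mathbf q_f\,(1-L_T/(Tw_f))_+\,dx$. Its expectation tends to zero by Proposition 2.1 and dominated convergence, since $\mathbf q_f\le C\mathbf q_0$. This proves the first claim.

It follows that the martingale in (A.3) has expected quadratic variation at most $CT\big(\int_{|x|>A}\mathbf q_0+o(1)\big)$. As $A$ is arbitrary, Doob's inequality gives $\sup_{t\le T}|y_t|=o_P(\sqrt T)$. The expansion of $G_T$ now follows from (A.2).

Finally, $T^{-1/2}M_\sigma$ is tight by Kolmogorov's criterion, and $\sigma=T$ with probability tending to one. □

### A.2 Separated subsets

The next lemma is a version of the local entropy bound of Le Cam and Birgé; see Birgé (1983).

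**Lemma A.2** *There is an absolute constant $C_0$ with the following property. If $t\rho_0^2\ge1$ and $R(t)>C_0\rho_0^2$, then for some $\rho\ge\rho_0$ the class $\mathcal F$ contains at least $\exp(t\rho^2/256)$ points with mutual distances in $[\rho,4\rho]$.*

*Proof* Suppose that there is no such $\rho$. Then, for every $\rho\ge\rho_0$, each subset of $\mathcal F$ of diameter at most $4\rho$ is a union of at most $\exp(t\rho^2/256)$ sets of diameter at most $2\rho$. Iterate this over dyadic scales. It follows that a maximal $3\rho_0$-separated set $\mathcal N\subset\mathcal F$ is finite, and has at most $\exp(4^jt\rho_0^2/256)$ points in any ball of radius $2^j\rho_0$.

Let $\widehat f$ maximize the likelihood over $\mathcal N$, and choose $f'\in\mathcal N$ with $\|f'-f\|\le3\rho_0$. If $\|g-f'\|\ge12\rho_0$, the likelihood of $g$ is at least that of $f'$ with probability at most $\exp(-t\|g-f'\|^2/32)$. Hence, for $j\ge5$,

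$$\mathbf P_f\big(2^{j-1}\rho_0<\|\widehat f-f'\|\le2^j\rho_0\big)\le\exp\big(-4^jt\rho_0^2/256\big).$$

Summing over $j$ gives $R(t)\le C_0\rho_0^2$, a contradiction. □
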